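# The Relative Value of Labeled and Unlabeled Quantum Samples from Two Nearly Identical Pure States

Claude

*Autonomous unpublished manuscript*

***Abstract*— Castelli and Cover showed that, when the class densities are known and the mixing parameter is not, training samples are worth their Fisher informations. We construct a one-qubit example in which a quantum classifier beats this law by any power of the number of labels, and we prove matching lower bounds. The classes are known pure states proportional to $|0\rangle\pm\sqrt\epsilon\,|1\rangle$, with $\epsilon\to0$. The mixing parameter has a positive continuous prior on a closed subinterval of $(1/2,1)$. One new sample is measured jointly with $l$ labeled and $u$ unlabeled samples. When $l\to\infty$, $\epsilon u\to0$, and $\epsilon^{m-1}u^m=O(l^m)$ for a fixed $m$, we determine the optimal average excess risk up to a factor $1+o(1)$. It can be of order $\epsilon l^{-r}$ for any positive integer $r$, although the unlabeled samples together carry a vanishing fraction of the Fisher information of one label. Classifiers that measure the training set first remain at order $\epsilon/l$. For $u=\lfloor1/\epsilon\rfloor$ and $l=\lceil(\log u)^A\rceil$ with $A>1$, the excess risk is $\epsilon u^{-1+1/A+o(1)}$, and a classifier that measures first needs $\exp\{\Omega(l^{1/A})\}$ labels to match it.**

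***Index Terms*— Pattern recognition, labeled and unlabeled samples, quantum state discrimination, Fisher information, Bhattacharyya bounds, asymptotic theory.**

## I. Introduction

We ask how much a classifier can gain from unlabeled samples that say almost nothing about the unknown parameter. Castelli and Cover [1] considered two known class densities mixed in an unknown proportion $\eta$. Under regularity conditions, they proved that a Bayesian classifier trained on $l$ labeled and $u$ unlabeled samples satisfies

$$R(l,u)-R^*\sim\frac{c}{lI_l+uI_u}\tag{1}$$

where $R^*$ is the Bayes risk and $I_l,I_u$ are the Fisher informations of the two kinds of samples. They found that labels acquire an exponential value when the association of densities with classes is also unknown.

The proof of (1) rests on a separation property [1, Lemma 1]: the optimal rule first estimates $\eta$ and then classifies. For quantum observations, separation is a real restriction, because the training set can be measured together with the new sample. We determine the cost of this restriction for two nearly identical pure states, such as the two symbols of a weak phase-modulated laser pulse.

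Let $\epsilon$ be the small parameter that separates the states. Then $I_u\le4\epsilon I_l$, so (1) suggests that $o(1/\epsilon)$ unlabeled samples are worthless. We prove that this is correct for classifiers that measure the training set first. For general classifiers, in the regime stated in the abstract, Theorem 1 replaces (1) by the prior mean of

$$\epsilon\left[\frac{c_1}{l+c_1'u}+\frac{c_2}{l^2+c_2'\epsilon u^2}+\cdots+\frac{c_m}{l^m+c_m'\epsilon^{m-1}u^m}\right]$$

with explicit coefficients. As $u$ grows, it suppresses these terms one after another. Theorem 2 gives finite-sample bounds in which the order of the leading term may grow. It yields a stretched exponential separation in the number of labels, even though the association of states with classes is known.

The closest earlier results concern supervised quantum classification. Guţă and Kotłowski [3] found the optimal constant in the $1/n$ excess risk when $n$ training qubits are measured first, including the case of unknown class probabilities. Sentís *et al.* [4] showed that joint measurement does not help for two uniformly random, equiprobable pure qubit states. Fanizza, Mari, and Giovannetti [5] computed the $1/n$ term of the optimal joint measurement for several invariant priors. Sentís, Guţă, and Adesso [6] showed that, for coherent states, joint measurement improves the constant over Gaussian estimate-then-discriminate rules. The rate in all these results is $1/n$, whereas in our joint limit the rate itself changes. Large advantages of coherent processing are known for other tasks [7], [8]. Ours needs only qubits and one unknown real parameter.

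Several ingredients have precedents. The idea of interfering a signal with reference copies appears in [9]. Our label operator is built from the dual basis used in unambiguous discrimination [10]. The penalty in our bounds is a Bargmann norm [11], and its reduction to polynomial approximation parallels the flat limit of kernel interpolation [12].

## II. Framework and Preliminaries

A label $\theta\in\{+1,-1\}$ equals $+1$ with probability $\eta$. We use its mean $\kappa=2\eta-1$ as the parameter and write $\sigma^2=1-\kappa^2$. A sample with label $\theta$ is a qubit in the state

$$\psi_\theta=\frac{|0\rangle+\theta\alpha|1\rangle}{\sqrt{1+\epsilon}},\qquad\alpha=\sqrt\epsilon .$$

Any two distinct pure states have this form, up to phases, in a suitable basis of their span.

The prior density $h$ of $\kappa$ is positive and continuous on a closed interval $J\subset(0,1)$, and vanishes elsewhere. The positive constants $c,C$ depend only on $J$ and $h$ and may change from line to line. Throughout, $\epsilon$ is below a constant of the same kind, and $\lambda\triangleq\epsilon u$.

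The unlabeled samples have hidden labels $\boldsymbol\theta=(\theta_1,\dots,\theta_u)$, with average $\bar\theta$. Their state is $\omega_\kappa=E_\kappa|\psi_{\boldsymbol\theta}\rangle\langle\psi_{\boldsymbol\theta}|$, where $\psi_{\boldsymbol\theta}=\bigotimes_i\psi_{\theta_i}$. One unlabeled sample has the purification

$$\Omega_\kappa=\frac{|00\rangle+\kappa\alpha|10\rangle+\sigma\alpha|11\rangle}{\sqrt{1+\epsilon}},\qquad\|\partial_\kappa\Omega_\kappa\|^2\le\frac\epsilon{\sigma^2}.$$

Hence its quantum Fisher information [13] is at most $4\epsilon I_l$, where $I_l=1/\sigma^2$. Taking tensor powers of the purification also gives

$$\|\omega_\kappa-\omega_{\kappa'}\|_1\le C\sqrt\lambda\,|\kappa-\kappa'|.\tag{2}$$

For known $\kappa$, the optimal rule [2] decides $+1$ on the positive eigenvector of

$$\Gamma_\kappa=\eta|\psi_+\rangle\langle\psi_+|-(1-\eta)|\psi_-\rangle\langle\psi_-|=\frac1{1+\epsilon}\begin{pmatrix}\kappa&\alpha\\ \alpha&\kappa\epsilon\end{pmatrix}.$$

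Let $g=g(\kappa)$ be the positive root of $\epsilon g^2+\kappa(1-\epsilon)g=1$. Then $\Gamma_\kappa=a|e\rangle\langle e|-b|f\rangle\langle f|$, with

$$e=\frac{|0\rangle+\alpha g|1\rangle}{\sqrt{1+\epsilon g^2}},\quad f=\frac{-\alpha g|0\rangle+|1\rangle}{\sqrt{1+\epsilon g^2}},\quad a=\frac{\kappa+\epsilon g}{1+\epsilon},\quad ab=\frac{\epsilon\sigma^2}{(1+\epsilon)^2}.$$

The functions $g$, $a$, and $b/\epsilon$ are smooth in $(\kappa,\epsilon)$ up to $\epsilon=0$, and

$$g=1/\kappa+O(\epsilon),\qquad a=\kappa+O(\epsilon),\qquad b/\epsilon=\sigma^2/\kappa+O(\epsilon).\tag{3}$$

The Bayes risk is $R^*=\eta-a=1-\eta-b$. The whole benefit of observing the new sample is therefore $b$, which makes $\epsilon$ the natural unit of excess risk.

A classifier is a two-outcome measurement of all the qubits, chosen according to the observed labels. Given these labels, the labeled qubits are in known states and can be absorbed into the measurement. The number $n$ of positive labels is then sufficient; call its binomial law $P_\kappa(n)$. Thus a classifier is a family of operators $0\le M_n\le1$ on the unlabeled qubits and the new qubit, where $M_n$ corresponds to deciding $+1$.

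An operator $M$ has error probability $\eta-\operatorname{tr}[(\omega_\kappa\otimes\Gamma_\kappa)M]$. Its excess over $R^*$ is

$$\delta(M,\kappa)=aE_\kappa\langle\psi_{\boldsymbol\theta}\otimes e|(1-M)|\psi_{\boldsymbol\theta}\otimes e\rangle+bE_\kappa\langle\psi_{\boldsymbol\theta}\otimes f|M|\psi_{\boldsymbol\theta}\otimes f\rangle.\tag{4}$$

Unlike [1], which fixes the true parameter, we average over the prior and study

$$\Delta(l,u)\triangleq\inf_{\{M_n\}}\int_Jh(\kappa)\sum_nP_\kappa(n)\,\delta(M_n,\kappa)\,d\kappa .$$

A classifier is *measure-first* if it measures the training set, in any collective way, and uses the outcome to choose a measurement of the new sample. In that case $M_n=\sum_oN_{n,o}\otimes E_{n,o}$, where $\{N_{n,o}\}_o$ is a measurement and $0\le E_{n,o}\le1$. The infimum over these classifiers is denoted by $\Delta_{\rm mf}(l,u)$. Both risks are nonincreasing in $l$.

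We need three lemmas, proved in the Appendix. For $\kappa_0\in J$, a subscript $0$ denotes evaluation at $\kappa_0$. Define

$$p(\kappa)\triangleq\frac{\langle f_0|e\rangle\langle e|e_0\rangle}{\alpha}=\frac{(g-g_0)(1+\epsilon gg_0)}{(1+\epsilon g^2)(1+\epsilon g_0^2)}=\frac1\kappa-\frac1{\kappa_0}+O(\epsilon).\tag{5}$$

By smoothness, for fixed $j\ge1$ the Taylor coefficients $g_j$ and $p_j$ at $\kappa_0$ both equal $(-1)^j\kappa_0^{-j-1}+O(\epsilon)$.

*Lemma 1:* Let $0\le M\le1$, and let $T=\langle f_0|M|e_0\rangle$, an operator on the unlabeled qubits. For all $\kappa\in J$,

$$\delta(M,\kappa)\ge\exp\{-C|\kappa-\kappa_0|\}\,[a_0U(\kappa)+b_0V(\kappa)]$$

where $U(\kappa)=E_\kappa\|(T-\alpha p(\kappa))\psi_{\boldsymbol\theta}\|^2$ and $V(\kappa)=E_\kappa\|(T^\dagger-\alpha p(\kappa))\psi_{\boldsymbol\theta}\|^2$.

The next lemma contains the construction. A classifier can act as though it had estimated $g(\kappa)$ by a polynomial in the *hidden* labels, provided that it pays for the derivatives of the polynomial.

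*Lemma 2:* Let $u\ge1$. For every real polynomial $q$ there is a projection $M$ such that, for all $\kappa\in J$,

$$\frac{\delta(M,\kappa)}\epsilon\le(a+b)E_\kappa|q(\bar\theta)-g(\kappa)|^2+b\sum_{j\ge1}\frac{E_\kappa\max_\zeta|q^{(j)}(\zeta)|^2}{j!\,\lambda^j}.\tag{6}$$

The $j$th maximum is over $\zeta\in[-1,1]$ with $|\zeta-\bar\theta|\le2j/u$.

Conversely, every classifier incurs a penalty of the same form.

*Lemma 3:* Let $1\le u\le1/\epsilon$, let $0\le M\le1$, and let $W\subseteq J$ be a closed interval containing $\kappa_0$. There are a complex polynomial $G$ and a point $\kappa_*\in(0,1)$ with the following properties. Put

$$\nu_j(\kappa)=\frac{G^{(j)}(\kappa)}{\sqrt{j!\,\lambda^j}},\qquad N^2=\sum_{j\ge1}|\nu_j(\kappa_*)|^2 .$$

Then, for all $\kappa\in W$ and $j\ge1$,

$$\frac{\delta(M,\kappa)}\epsilon\ge\exp\{-C(|W|+\lambda)\}\left[\kappa_0|G(\kappa)-p(\kappa)|^2+\frac{\kappa_0\sigma_0^2}u|G'(\kappa)|^2+\frac{\sigma_0^2}{\kappa_0}\,\epsilon N^2\right]\tag{7}$$

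$$|\nu_j(\kappa)-\nu_j(\kappa_*)|\le3\cdot2^{j/2}\sqrt\lambda\,N.\tag{8}$$

## III. Unlabeled Samples with Vanishing Total Information

Define

$$B_j(\kappa)=\frac{j!\,\kappa^{-2j-1}}{(l/\sigma^2)^j+w_j\,\epsilon^{j-1}u^j},\qquad w_1=\frac{\kappa^2}{\sigma^2(1+\kappa^2)},\qquad w_j=\frac{\kappa^2}{\sigma^2}\quad(j\ge2).$$

*Theorem 1:* Let $l\to\infty$ and $\epsilon\to0$, with $u\ge1$.

a) If $\epsilon u\to0$ and $\epsilon^{m-1}u^m=O(l^m)$ for a fixed integer $m\ge1$, then

$$\Delta(l,u)\sim\epsilon\int_Jh(\kappa)\sum_{j=1}^mB_j(\kappa)\,d\kappa.\tag{9}$$

b) If $\epsilon u=o(l)$, then

$$\Delta_{\rm mf}(l,u)\sim\frac\epsilon l\int_Jh(\kappa)\frac{\sigma^2}{\kappa^3}\,d\kappa.\tag{10}$$

Part b) is what (1) predicts when $uI_u=o(lI_l)$. The departure from (1) in part a) is therefore due to joint measurement, since both parts let the states vary with the sample size.

At $u=0$, the quantity $B_j/\kappa$ is, to leading order, the $j$th term of Bhattacharyya's variance bound [14] for estimating $1/\kappa$ from $l$ labels. The first of these terms is the Cramér–Rao bound. The unlabeled samples suppress the $j$th term once $u/l$ exceeds the order $\epsilon^{-1+1/j}$.

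The proof first isolates the two terms of (9) that can matter. We attain them with a Taylor polynomial corrected by a Hermite polynomial, and then use Lemma 3 to exclude any improvement.

*Proof:* *Step 1: The leading terms.* Put $y_j=\epsilon\lambda^{-j}$ for $j\ge1$, and $y_0=0$. Note that $y_1=1/u$ and that $B_j$ is of order $\min\{l^{-j},y_j\}$.

It suffices to prove (9) along subsequences on which each $l^jy_j$, $1\le j\le m$, converges in $[0,\infty]$. The limit is positive for $j=m$. Let $r$ be the first index with a positive limit, and set $\Psi=l^{-r}+y_{r-1}$. Then

$$\Psi=O(y_r),\qquad\Psi=o(l^{-(r-1)}).\tag{11}$$

If $r\ge2$, we also have $l=o(u)$, so $u\to\infty$.

Write $X=(\sigma^2/l)^r$, $Y_j=y_j/w_j$ for $j\ge1$, and $Y_0=0$. Uniformly on $J$, we have $\sum_{j\le m}B_j=B+o(\Psi)$, where

$$B(\kappa)=r!\,\kappa^{-2r-1}\frac{XY_r}{X+Y_r}+(r-1)!\,\kappa^{-2r+1}Y_{r-1}.$$

The function $B/\Psi$ is uniformly Lipschitz and is bounded above and away from zero. The definition of $w_j$ gives

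$$\kappa Y_j=\frac{\sigma^2}\kappa y_j+\frac{\kappa\sigma^2}u\,1(j=1).\tag{12}$$

*Step 2: The upper bound.* Let $\hat\kappa$ be the point of $J$ nearest to $2n/l-1$, and let $s=\sigma(\hat\kappa)/\sqrt l$. Put $\gamma=Y_r/(X+Y_r)$, and let $\hat\gamma$ be its value at $\hat\kappa$. We apply Lemma 2 to

$$q(x)=\sum_{j=0}^rg_j(x-\hat\kappa)^j-\hat\gamma\,g_r\,s^rH_r\!\left(\frac{x-\hat\kappa}s\right).$$

Here the $g_j$ are the Taylor coefficients of $g$ at $\hat\kappa$, and $H_r$ is the monic Hermite polynomial, whose second moment under the standard normal law is $r!$. The coefficients of $q$ are bounded. Also, $\log\gamma$ and $\log(1-\gamma)$ are uniformly Lipschitz on $J$.

Fix $\kappa$ in the interior of $J$. Expectations now include the observed labels. The variable $\xi=(\kappa-\hat\kappa)/s$ is asymptotically standard normal, and each of its moments is bounded. Since

$$q(\kappa)-g(\kappa)=-\hat\gamma g_rs^rH_r(\xi)+O(|\kappa-\hat\kappa|^{r+1})$$

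we obtain

$$E|q(\kappa)-g(\kappa)|^2=r!\,\kappa^{-2r-2}\gamma^2X+o(\Psi).$$

Next, $q(\bar\theta)-q(\kappa)$ equals $q'(\kappa)(\bar\theta-\kappa)$ plus a remainder. The remainder vanishes if $r=1$, and has mean square $O(u^{-2})=o(\Psi)$ otherwise. Because $\bar\theta$ is independent of $q$,

$$E|q(\bar\theta)-g(\kappa)|^2=r!\,\kappa^{-2r-2}\gamma^2X+\frac{\sigma^2}uE\,q'(\kappa)^2+o(\Psi).\tag{13}$$

The two highest derivatives of $q$ are

$$q^{(r)}=r!(1-\hat\gamma)g_r,\qquad q^{(r-1)}(x)=(r-1)!\,g_{r-1}+q^{(r)}\cdot(x-\hat\kappa).$$

The terms $j=r$ and, if $r\ge2$, $j=r-1$ of the sum in (6) are therefore asymptotic to

$$\frac{\sigma^2}\kappa y_r\,r!\,\kappa^{-2r-2}(1-\gamma)^2\qquad\text{and}\qquad\frac{\sigma^2}\kappa y_{r-1}(r-1)!\,\kappa^{-2r}.$$

The terms with $j<r-1$ are $O(y_j)=o(\Psi)$. In (13), $E\,q'(\kappa)^2$ is asymptotic to $(1-\gamma)^2\kappa^{-4}$ if $r=1$ and to $\kappa^{-4}$ if $r=2$. For $r\ge3$ its contribution is $o(\Psi)$.

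By (3) and (12), the excess risk at $\kappa$, divided by $\epsilon$, is at most

$$r!\,\kappa^{-2r-1}[\gamma^2X+(1-\gamma)^2Y_r]+(r-1)!\,\kappa^{-2r+1}Y_{r-1}+o(\Psi)=B(\kappa)+o(\Psi).$$

The same estimates give $O(\Psi)$ uniformly on $J$. Dominated convergence proves the upper bound in (9).

*Step 3: The lower bound.* Fix $L>0$. Let $\phi$ be the standard normal density, and let $\|\cdot\|_L$ be the norm of $L^2([-L,L],\phi)$. Define

$$c_L=\min\Big\{\|1\|_L^2,\ \min_{Q}\|Q\|_L^2/r!\Big\}$$

where $Q$ ranges over monic polynomials of degree $r$. Convergence of the Gram matrices shows that $c_L\to1$ as $L\to\infty$.

For a count $n$, put $\kappa_0=2n/l-1$, $s=\sigma_0/\sqrt l$, and $W=[\kappa_0-Ls,\kappa_0+Ls]$. We retain only the counts with $W\subseteq J$. We claim that, uniformly in these counts and in $M_n$,

$$D_n\triangleq\frac1\epsilon\int_{-L}^L\delta(M_n,\kappa_0+s\xi)\phi(\xi)\,d\xi\ge c_LB(\kappa_0)-o(\Psi).\tag{14}$$

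We may assume $D_n\le B(\kappa_0)$. Take $G$ from Lemma 3, let $G_j$ be its Taylor coefficients at $\kappa_0$, and regard $G-p$ as a function of $\xi$. By (7), both $\|G-p\|_L^2$ and $\epsilon N^2$ are $O(\Psi)$. By (11), $N^2\lambda^r=O(1)$, so (8) shows that $G^{(r+1)}$ is bounded on $W$. Consequently

$$G-p=\sum_{j=0}^r(G_j-p_j)s^j\xi^j+O(s^{r+1})$$

and the remainder is $o(\sqrt\Psi)$.

This has two consequences. First, with $X$ and $Y_j$ evaluated at $\kappa_0$,

$$\|G-p\|_L^2\ge c_L\,r!\,X|G_r-p_r|^2-o(\Psi).$$

Second, all norms on polynomials of degree at most $r$ are equivalent, so $|G_{r-1}-p_{r-1}|^2s^{2r-2}=O(\Psi)$. By (11), $G_{r-1}=p_{r-1}+o(1)$.

Since $\lambda\to0$ and $\epsilon N^2=O(\Psi)$, inequality (8) also gives

$$\epsilon N^2\ge\sum_{j=1}^rj!\,y_j|G_j|^2-o(\Psi),\qquad\frac{|G'(\kappa)|^2}u=\epsilon|\nu_1(\kappa)|^2=\frac{|G_1|^2}u+o(\Psi).$$

Substituting in (7) and using (12), we find

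$$D_n\ge c_L\kappa_0\Big[r!\big(X|G_r-p_r|^2+Y_r|G_r|^2\big)+(r-1)!\,Y_{r-1}p_{r-1}^2\Big]-o(\Psi).$$

The minimum of $X|G_r-p_r|^2+Y_r|G_r|^2$ over $G_r$ is $p_r^2XY_r/(X+Y_r)$. This proves (14).

The local limit theorem gives $P_{\kappa_0+s\xi}(n)\sim2\phi(\xi)/(ls)$, uniformly for $|\xi|\le L$ and $\kappa_0\in J$. The average excess risk of any classifier is therefore at least

$$(1-o(1))\,\epsilon\sum_n\frac2l\,h(\kappa_0)D_n.\tag{15}$$

By (14) and convergence of Riemann sums, this is at least $(c_L-o(1))\,\epsilon\int hB$. Letting $L\to\infty$ proves a).

*Step 4: Measure-first classifiers.* For the upper bound, take the constant polynomial $q=g(\hat\kappa)$. The projection constructed in Appendix A2 is then the optimal rule for $\hat\kappa$, acting on the new qubit alone. Inequality (6) and dominated convergence give the right-hand side of (10).

For the lower bound, keep the windows of Step 3 and define $c_L$ with $r=1$. Apply Lemma 1 to each operator $1\otimes E_{n,o}$. With $\tau_o=\langle f_0|E_{n,o}|e_0\rangle/\alpha$, we obtain, for $\kappa\in W$,

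$$\delta(M_n,\kappa)\ge(1-o(1))\,\epsilon\kappa_0\sum_o\operatorname{tr}(\omega_\kappa N_{n,o})\,|\tau_o-p(\kappa)|^2.$$

Replace each $\tau_o$ by its nearest point in the interval $p(W)$. This cannot increase the sum, and it makes every squared distance $O(s^2)$. By (2), replacing $\omega_\kappa$ by $\omega_{\kappa_0}$ now changes the sum by $O(\sqrt\lambda\,s^3)=o(s^2)$.

Every constant $\tau\in p(W)$ satisfies $\|\tau-p\|_L^2\ge c_Lp_1^2s^2-o(s^2)$. Hence $D_n\ge(c_L-o(1))\sigma_0^2/(\kappa_0^3l)$, and (15) completes the proof. □

### A. An Example: Raising the Power of $l$

At $\kappa^2=1/2$, the sum in (9) is

$$\sqrt2\left[\frac1{l+u/3}+\frac2{l^2+\epsilon u^2/4}+\frac6{l^3+\epsilon^2u^3/8}+\cdots\right].$$

When $u=O(l)$, only the first term matters. Three unlabeled samples then replace one labeled sample, although the ratio of the Fisher informations is at least $1/(4\epsilon)$.

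Now let $u=\lfloor\epsilon^{-t}\rfloor$, and let $l\to\infty$ more slowly than every power of $1/\epsilon$. If $r\ge2$ and $1-\frac1{r-1}<t<1-\frac1r$, then

$$\Delta(l,u)\sim\frac{\epsilon\,r!}{l^r}\int_Jh(\kappa)\frac{\sigma^{2r}}{\kappa^{2r+1}}\,d\kappa .$$

Thus $\Delta/\epsilon$ is of order $l^{-2}$ for $0<t<1/2$, of order $l^{-3}$ for $1/2<t<2/3$, and so on. A measure-first classifier with the same unlabeled samples needs on the order of $l^r$ labels to do as well.

## IV. Polynomials of Growing Degree

The power $r$ in the example diverges as $t\to1$. To reach that endpoint, we need bounds that are uniform in the degree.

*Theorem 2:* There is an $l_0$, depending only on $J$, such that for $1\le u\le1/\epsilon$, $l\ge l_0$, and every integer $1\le k\le l$,

$$c^kk!\,\min\left\{\frac1{l^k},\frac\epsilon{(\epsilon u)^k}\right\}-C\epsilon^2\ \le\ \frac{\Delta(l,u)}\epsilon\ \le\ C^kk!\left[\frac1{l^k}+\frac\epsilon{(\epsilon u)^{k-1}}\right].\tag{16}$$

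*Proof:* For the upper bound, let $\hat\kappa$ be as in Step 2, and apply Lemma 2 to

$$q(x)=\frac1{\hat\kappa}\sum_{j=0}^{k-1}\left(1-\frac x{\hat\kappa}\right)^j,\qquad\text{for which}\qquad\frac1\kappa-q(\kappa)=\frac1\kappa\left(1-\frac\kappa{\hat\kappa}\right)^k.\tag{17}$$

Hoeffding's inequality gives $E|\hat\kappa-\kappa|^{2k}\le C^kk!/l^k$. Replacing $1/\kappa$ by $g(\kappa)$ costs $O(\epsilon^2)$.

By Cauchy's estimate, $|q^{(j)}|\le j!\,C^k$ on $[-1,1]$. Hence $E|q(\bar\theta)-q(\kappa)|^2$ vanishes for $k=1$, and is at most $C^k/u\le C^k\epsilon\lambda^{1-k}$ for $k\ge2$. The second term of (6) is at most $C^k\epsilon\sum_{j<k}j!\,\lambda^{-j}\le C^kk!\,\epsilon\lambda^{1-k}$. These estimates prove the upper bound.

For the lower bound, apply Lemma 3 to $M_n$ with $W=J$ and any $\kappa_0\in J$. Put $F(\kappa)=\operatorname{Re}G(\kappa)-1/\kappa+1/\kappa_0$. By (5) and (7),

$$\delta(M_n,\kappa)/\epsilon+C\epsilon^2\ge c\,[F(\kappa)^2+\epsilon N^2].$$

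Let $d=\frac12|J|\sqrt{k/l}$, and let $I\subseteq J$ be an interval of length $d$. There are two cases.

If $|G^{(k)}|>k!/2$ somewhere on $J$, then (8) gives $N^2\ge c^kk!\,\lambda^{-k}$.

Otherwise $|F^{(k)}|\ge k!/2$ throughout $J$. At every point of the left half of $I$, the $k$th forward difference of $F$ with step $d/(2k)$ then has modulus at least $\frac12k!\,(d/2k)^k$. The $L^2$ norm of this difference over the left half is at most $2^k\|F\|_{L^2(I)}$. Therefore $\int_IF^2\ge c^kd^{2k+1}$.

In both cases,

$$\int_I\left[\frac{\delta(M_n,\kappa)}\epsilon+C\epsilon^2\right]d\kappa\ge d\,c^kk!\,\min\{l^{-k},\epsilon\lambda^{-k}\}.\tag{18}$$

For $l\ge l_0$, at least $cl$ counts $n$ have $2n/l-1$ in the left half of $J$. For each of them, let $I$ start at $2n/l-1$. Stirling's formula gives

$$P_\kappa(n)\ge c\,l^{-1/2}\exp\{-Cld^2\}\ge c^kl^{-1/2}\qquad\text{on }I.$$

The integrand in (18) is nonnegative, so we may weight it by $h(\kappa)P_\kappa(n)$ and sum over these counts. Since $d\sqrt l\ge c$, the lower bound follows. □

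*Corollary 1:* Let $\epsilon\to0$.

a) If $u=\lfloor1/\epsilon\rfloor$ and $l=\lceil(\log u)^A\rceil$ for a fixed $A>1$, then

$$\Delta(l,u)=\epsilon\,u^{-1+1/A+o(1)}.$$

Moreover, $\Delta_{\rm mf}(l',u)\le\Delta(l,u)$ requires $l'\ge\exp\{(1-1/A-o(1))\,l^{1/A}\}$.

b) If $l\ge0$ is fixed and $1\le u\le1/\epsilon$, then $\Delta(l,u)=o(\epsilon)$ if and only if $\log u/\log(1/\epsilon)\to1$. In contrast, $\Delta_{\rm mf}(l,u)/\epsilon$ stays bounded away from zero.

*Proof:* Theorem 1 b) holds along every sequence that satisfies its hypotheses. Together with monotonicity in the number of labels, it gives

$$\Delta_{\rm mf}(l',u)\ge c\,\epsilon/(l'+1)\tag{19}$$

for all $l'\ge0$, all $1\le u\le1/\epsilon$, and all small $\epsilon$.

For a), take $k=\lceil\log u/\log l\rceil$ in (16). Then $l^k=u^{1+o(1)}$ and $k!=u^{1/A+o(1)}$, while $c^k$, $C^k$, and $\lambda^k$ are $u^{o(1)}$. This determines $\Delta(l,u)$, and (19) bounds $l'$.

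For b), suppose first that $\log u/\log(1/\epsilon)\to1$. Use (17) with $\hat\kappa$ replaced by $\max J$, which requires no labels. With $\varrho=1-\min J/\max J<1$, the estimates following (17) give

$$\Delta(0,u)/\epsilon\le C\varrho^{2k}+C^kk!\,\epsilon\lambda^{1-k}.$$

The last term tends to zero for each fixed $k$, and $k$ is arbitrary.

Conversely, suppose that $\lambda\le\epsilon^{1/k}$ along a subsequence, for some fixed $k$. Then $\epsilon\lambda^{-k}\ge1$. Applying (16) with $\max\{l,k,l_0\}$ labels shows that $\Delta(l,u)/\epsilon$ is bounded away from zero along that subsequence. The last assertion follows from (19). □

### A. The Example Without Labels

Take $l=0$ and $u=\lfloor1/(\epsilon\log(1/\epsilon))\rfloor$. By (2), the training states for any two values of $\kappa$ become indistinguishable in trace norm. Nevertheless, by Corollary 1 b), a classifier obtains on average a fraction $1-o(1)$ of the benefit $b$ available to an observer who knows $\kappa$. These facts are compatible because the benefit, of order $\epsilon$, is much smaller than the bound in (2).

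## V. Discussion and Conclusions

In the regimes studied here, the Fisher information law describes the classifiers that separate estimation from decision. Joint measurement gives access to polynomials in the hidden labels, and a term of degree $j$ costs an order $\epsilon(\epsilon u)^{-j}$ in relative risk. The labeled samples need only locate the point around which the optimal rule is expanded. Their error enters through the first omitted Taylor term, which explains the powers $l^{-r}$. Lemma 3 shows that no other use of the unlabeled samples does better to leading order.

Our results concern known pure states, a class probability bounded away from $1/2$ and $1$, and a weak-signal limit in which all gains are at most of order $\epsilon$. They do not contradict [1], where the observations are classical and the densities are fixed. The training set serves a single new sample; when it must serve very many, separation is asymptotically restored [15]. We have not determined the effect of noise in the states or the circuit complexity of the measurement.

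## Appendix

### A1. Proof of Lemma 1

Let $\Pi=1\otimes|e\rangle\langle e|$. Since $M\ge M^2$ and $1-M\ge(1-M)^2$, equation (4) gives

$$\delta(M,\kappa)\ge\operatorname{tr}\big[(\omega_\kappa\otimes|\Gamma_\kappa|)(M-\Pi)^2\big]\tag{20}$$

where $|\Gamma_\kappa|=a|e\rangle\langle e|+b|f\rangle\langle f|$. With $\Lambda=\operatorname{diag}(1,\alpha)$, we have $|\Gamma_\kappa|=\Lambda K_\kappa\Lambda$, where

$$K_\kappa=\frac1{1+\epsilon g^2}\left[a\binom1g\binom1g^{\!T}+\frac b\epsilon\binom{-\epsilon g}1\binom{-\epsilon g}1^{\!T}\right].$$

By (3), $K_\kappa$ is uniformly positive definite and uniformly Lipschitz in $\kappa$. Hence $|\Gamma_\kappa|\ge\exp\{-C|\kappa-\kappa_0|\}\,|\Gamma_{\kappa_0}|$.

With $|\Gamma_{\kappa_0}|$ in place of $|\Gamma_\kappa|$, the trace in (20) equals

$$a_0E_\kappa\|(M-\Pi)(\psi_{\boldsymbol\theta}\otimes e_0)\|^2+b_0E_\kappa\|(M-\Pi)(\psi_{\boldsymbol\theta}\otimes f_0)\|^2.$$

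Keeping only the $f_0$ component of the first vector and the $e_0$ component of the second gives $a_0U+b_0V$. □

### A2. Proof of Lemma 2

For any operator $T$ on the unlabeled qubits, let $M$ project onto the graph $\{\chi\otimes|0\rangle+T\chi\otimes|1\rangle\}$. Its orthogonal complement is $\{-T^\dagger\chi\otimes|0\rangle+\chi\otimes|1\rangle\}$. The distance from $\chi\otimes e$ to the graph is at most $\|(T-\alpha g)\chi\|$. The distance from $\chi\otimes f$ to the complement is at most $\|(T^\dagger-\alpha g)\chi\|$. By (4),

$$\delta(M,\kappa)\le aE_\kappa\|(T-\alpha g)\psi_{\boldsymbol\theta}\|^2+bE_\kappa\|(T^\dagger-\alpha g)\psi_{\boldsymbol\theta}\|^2.\tag{21}$$

The non-Hermitian operator $Z=\alpha^{-1}|0\rangle\langle1|+\alpha|1\rangle\langle0|$ satisfies $Z\psi_\theta=\theta\psi_\theta$. Let $\bar Z$ be its average over the $u$ qubits, and choose $T=\alpha q(\bar Z)$. Then $T\psi_{\boldsymbol\theta}=\alpha q(\bar\theta)\psi_{\boldsymbol\theta}$, so the first term of (21) is $\epsilon aE_\kappa|q(\bar\theta)-g|^2$.

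For the second term, complete $\psi_\theta$ to an orthonormal basis $\psi_\theta,\psi_\theta^\perp$. In this basis $Z$ is triangular, with trace zero and squared Hilbert–Schmidt norm $\alpha^2+\alpha^{-2}$. For a suitable sign of $\psi_\theta^\perp$, it follows that

$$Z^\dagger\psi_\theta=\theta\psi_\theta+\beta\psi_\theta^\perp,\qquad Z^\dagger\psi_\theta^\perp=-\theta\psi_\theta^\perp,\qquad\beta=\alpha^{-1}-\alpha .$$

Fix $\boldsymbol\theta$. Let $|S\rangle$ be the product vector with $\psi_{\theta_i}^\perp$ at the positions $i\in S$ and $\psi_{\theta_i}$ elsewhere. Then

$$\bar Z^\dagger|S\rangle=d_S|S\rangle+\frac\beta u\sum_{i\notin S}|S\cup\{i\}\rangle,\qquad d_S=\bar\theta-\frac2u\sum_{i\in S}\theta_i\in[-1,1].$$

For $|S|=j$, the formula for functions of a triangular matrix [16] reads

$$\langle S|q(\bar Z^\dagger)|\emptyset\rangle=(\beta/u)^j\sum q[d_{S_0},\dots,d_{S_j}].$$

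The sum is over the $j!$ chains $\emptyset=S_0\subset\cdots\subset S_j=S$, and the brackets denote a divided difference. For a monomial $q$, the formula follows directly by expanding the power of $\bar Z^\dagger$.

Each divided difference equals $q^{(j)}(\zeta)/j!$ for some $\zeta$ in the range stated in the lemma. Therefore

$$\|(q(\bar Z^\dagger)-g)\psi_{\boldsymbol\theta}\|^2\le|q(\bar\theta)-g|^2+\sum_{j\ge1}\binom uj\left(\frac\beta u\right)^{2j}\max_\zeta|q^{(j)}(\zeta)|^2 .$$

Since $\binom uj(\beta/u)^{2j}\le1/(j!\,\lambda^j)$, inequality (6) follows. □

### A3. Proof of Lemma 3

Take $T,U,V$ from Lemma 1, and let $\kappa_1$ minimize $V$ on $W$. The mean vector

$$v=E_{\kappa_1}\psi_\theta=\frac{|0\rangle+\kappa_1\alpha|1\rangle}{\sqrt{1+\epsilon}}$$

has $\|v\|^2\ge1/(1+\epsilon)$. Let $\chi=v/\|v\|$, and let $\chi'$ be the unit vector in the direction of $-\kappa_1\alpha|0\rangle+|1\rangle$. Let $\chi_S$ be the product vector with $\chi'$ at the positions in $S$ and $\chi$ elsewhere. Put $T_S=\langle\chi_\emptyset|T|\chi_S\rangle$.

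Because $v^{\otimes u}=E_{\kappa_1}\psi_{\boldsymbol\theta}$, Jensen's inequality gives, for every $\kappa\in W$,

$$\sum_{S\ne\emptyset}|T_S|^2\le\|(T^\dagger-\alpha p(\kappa_1))\chi_\emptyset\|^2\le(1+\epsilon)^uV(\kappa_1)\le\exp\{\lambda\}V(\kappa).\tag{22}$$

For $\theta=\pm1$, we have $\psi_\theta=\langle\chi|\psi_\theta\rangle(\chi+z_\theta\chi')$, where

$$z_\theta=\frac{\alpha(\theta-\kappa_1)}{1+\theta\kappa_1\epsilon}=\alpha'(\theta-\kappa_*),\qquad\alpha'=\alpha\,\frac{1+\kappa_1^2\epsilon}{1-\kappa_1^2\epsilon^2},\qquad\kappa_*=\frac{\kappa_1(1+\epsilon)}{1+\kappa_1^2\epsilon}\in(0,1).$$

Also, $|\langle\chi|\psi_\theta\rangle|^2=1/(1+z_\theta^2)\ge\exp\{-C\epsilon\}$. Define a function of the hidden labels, and its mean, by

$$\Phi(\boldsymbol\theta)=\frac1\alpha\sum_ST_S\prod_{i\in S}z_{\theta_i},\qquad G(\kappa)=E_\kappa\Phi=\frac1\alpha\sum_ST_S\,[\alpha'(\kappa-\kappa_*)]^{|S|}.$$

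The component of $(T-\alpha p)\psi_{\boldsymbol\theta}$ along $\chi_\emptyset$ is $\alpha\langle\chi_\emptyset|\psi_{\boldsymbol\theta}\rangle(\Phi-p)$. The Cramér–Rao inequality for $u$ labels gives $\operatorname{Var}_\kappa\Phi\ge\sigma^2|G'(\kappa)|^2/u$. Hence

$$U(\kappa)\ge\epsilon\exp\{-C\lambda\}\left[|G(\kappa)-p(\kappa)|^2+\frac{\sigma^2}u|G'(\kappa)|^2\right].\tag{23}$$

Next, $G^{(j)}(\kappa_*)=j!\,\alpha^{-1}\alpha'^j\sum_{|S|=j}T_S$. For $j\le u$ we have $\alpha'^{2j}\le\epsilon^j\exp\{C\lambda\}$, and the higher derivatives vanish. The Cauchy–Schwarz inequality yields

$$\epsilon|\nu_j(\kappa_*)|^2\le\exp\{C\lambda\}\sum_{|S|=j}|T_S|^2 .$$

Summing over $j$ and using (22), we get $\epsilon N^2\le\exp\{C\lambda\}V(\kappa)$. Substitute this bound and (23) in Lemma 1. Together with (3), the Lipschitz continuity of $\log\sigma$ on $J$, and $\epsilon\le\lambda$, this proves (7).

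Finally, Taylor's formula for $G^{(j)}$ gives

$$\nu_j(\kappa)-\nu_j(\kappa_*)=\sum_{i\ge1}\nu_{j+i}(\kappa_*)\sqrt{\binom{j+i}i\frac{\lambda^i}{i!}}\,(\kappa-\kappa_*)^i .$$

We have $|\kappa-\kappa_*|\le1$ and $\binom{j+i}i\le2^{j+i}$. By the Cauchy–Schwarz inequality, the modulus of the sum is at most $N2^{j/2}(\exp\{2\lambda\}-1)^{1/2}$. Since $\lambda\le1$, this proves (8). □
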